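# SHARP RESIDUAL RATES FOR GENERALIZED HYBRID AND SUPER HYBRID MAPPINGS WITH $\alpha-\beta=1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an infinite-dimensional real Hilbert space and let $\alpha\ge1$. We consider the $(\alpha,\alpha-1)$-generalized hybrid mappings $T:H\to H$ that have a fixed point. These include the nonexpansive, hybrid and nonspreading mappings, and they need not be continuous. We ask how small a deterministic method, starting from $x$, can make $\|y-Ty\|$ with $n$ evaluations of $T$. We prove that the best worst-case bound is $(2\sqrt\alpha+o(1))\,d(x,F(T))/n$. For linear methods with prescribed coefficients, the best constant is $2\sqrt{2\alpha-1}$ instead. Thus linear methods are asymptotically optimal only in the nonexpansive case $\alpha=1$. Both constants are attained by explicit iterations, which also apply to self-mappings of closed convex sets. We deduce the corresponding results for $(\alpha,\alpha-1,\gamma)$-super hybrid mappings with $\gamma\neq-1$.

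**Key Words and Phrases**: Hilbert space, generalized hybrid mapping, nonspreading mapping, super hybrid mapping, fixed point, rate of convergence, lower bound.

**2020 Mathematics Subject Classification**: 47H09, 47H10, 47J26, 65Y20.

## 1. Introduction

Consider a real Hilbert space $H$, a nonempty set $C\subset H$ and a mapping $T:C\to H$ with fixed point set $F(T)$. Following Kocourek, Takahashi and Yao [5], we say that $T$ is $(\alpha,\beta)$-generalized hybrid if
$$\alpha\|Tx-Ty\|^2+(1-\alpha)\|x-Ty\|^2\le\beta\|Tx-y\|^2+(1-\beta)\|x-y\|^2\tag{1.1}$$
whenever $x,y\in C$. This inequality is symmetric in $x$ and $y$ exactly when $\alpha-\beta=1$. It then describes the $\lambda$-hybrid mappings of Aoyama, Iemoto, Kohsaka and Takahashi [1], with $\lambda=2-\alpha$. The values $\alpha=1$, $\frac32$ and $2$ give the nonexpansive, the hybrid [13] and the nonspreading [6] mappings. A third parameter $\gamma$ leads to the super hybrid mappings, which are recalled in Section 2.

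Kuo and Takahashi [7] proved that two hybrid methods converge strongly to a point that is both a fixed point of a super hybrid mapping and a zero of a sum of monotone operators. The parameter $\gamma$ enters their iterations, but the parameters $\alpha$ and $\beta$ of the mapping affect neither the iterations nor the estimates. For a generalized hybrid mapping alone, their argument gives $\min_{k\le n}\|x_k-Tx_k\|\le 2d(x,F(T))/\sqrt n$, whatever $\alpha$ and $\beta$ are. This suggests a question. *Do these parameters affect how well a fixed point can be approximated, and if so, by exactly how much?*

To make the question precise, suppose that $H$ is infinite-dimensional and $\alpha\ge1$. Let $\mathcal G_\alpha$ be the set of $(\alpha,\alpha-1)$-generalized hybrid mappings $T:H\to H$ with $F(T)\ne\emptyset$. A *method with $n$ evaluations* produces points $x_1,\dots,x_{n+1}$ from a starting point $x$, where each $x_k$ is an arbitrary function of $x,Tx_1,\dots,Tx_{k-1}$. The method may depend on $n$ and $\alpha$. We call it *linear* if
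$$x_k=x-\sum_{j<k}c_{kj}(x_j-Tx_j),\qquad k=1,\dots,n+1,\tag{1.2}$$
with real coefficients $c_{kj}$ that do not depend on $T$ or $x$. The iterations of Picard, Mann and Ishikawa, Halpern's iteration anchored at $x$, and their weighted means are all linear. Let $E_n(\alpha)$ be the infimum of the numbers $c$ for which some method with $n$ evaluations satisfies
$$\|x_{n+1}-Tx_{n+1}\|\le c\,d(x,F(T)),\qquad\forall T\in\mathcal G_\alpha,\ \forall x\in H.$$
Let $E_n^{\rm lin}(\alpha)$ be the same infimum over linear methods.

The nonexpansive case is well understood. Sabach and Shtern [12] obtained the order $1/n$ for Halpern's iteration. Lieder [8] and Kim [2] obtained the bound $2/(n+1)$, and Park and Ryu [11] proved that no deterministic method improves it. Hence
$$E_n(1)=E_n^{\rm lin}(1)=\frac2{n+1}.$$
Yoon, Kim, Suh and Ryu [17] found further optimal linear methods, among them the dual Halpern iteration; see also Yoon and Grimmer [16]. For monotone inclusions with inexactly evaluated resolvents, Marques Alves, Monteiro and Svaiter [9] obtained the order $1/n$ up to a logarithm. We know of no earlier determination of the optimal constants for any $\alpha>1$.

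In this paper we prove that, for every $\alpha\ge1$,
$$\lim_{n\to\infty}nE_n(\alpha)=2\sqrt\alpha\qquad\text{and}\qquad\lim_{n\to\infty}nE_n^{\rm lin}(\alpha)=2\sqrt{2\alpha-1}.\tag{1.3}$$
So the optimality of linear methods for nonexpansive mappings is lost as soon as $\alpha>1$. The method that attains the first constant has only one nonlinear operation: at the end, it selects the iterate with the smallest residual. Section 3 gives the upper bounds and Section 4 gives the lower bounds. Section 5 treats super hybrid mappings and returns to the problem of [7].

## 2. Preliminaries

From now on, $\alpha\ge1$ and
$$\beta=\alpha-1.$$
Nothing is lost by assuming $\alpha\geq1$: if $\alpha<1$ and $\beta=\alpha-1$, then (1.1) with $x=y$ forces $T$ to be the identity. We write $t^-=\max\{-t,0\}$ for $t\in\mathbb R$.

For $a,g,x,u\in H$ and $\lambda\in\mathbb R$,
$$\langle(1-\lambda)a+\lambda x,(1-\lambda)g+\lambda u\rangle=(1-\lambda)\langle a,g\rangle+\lambda\langle x,u\rangle-\lambda(1-\lambda)\langle x-a,u-g\rangle.\tag{2.1}$$
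The metric projection $P_C$ onto a nonempty closed convex set $C$ satisfies
$$\langle q-P_Cq,c-P_Cq\rangle\le0,\qquad\forall q\in H,\ \forall c\in C.\tag{2.2}$$

For vectors $x,u,y,w$ in any real Hilbert space, put
$$K(x,u;y,w)=2\langle x-y,u-w\rangle-\|u\|^2-\|w\|^2+2\alpha\langle u,w\rangle.$$
Expanding the squares shows that the right side of (1.1) minus its left side equals $K(x,x-Tx;y,y-Ty)$. Therefore $T:C\to H$ is $(\alpha,\alpha-1)$-generalized hybrid if and only if
$$K(x,x-Tx;y,y-Ty)\ge0,\qquad\forall x,y\in C.\tag{2.3}$$
In particular, for such a mapping,
$$2\langle x-z,x-Tx\rangle\ge\|x-Tx\|^2,\qquad\forall x\in C,\ \forall z\in F(T).\tag{2.4}$$

For $\beta=\alpha-1$, the definition in [5] of an $(\alpha,\beta,\gamma)$-super hybrid mapping $S:C\to H$ requires that, for all $x,y\in C$,
$$\begin{aligned}\alpha\|Sx-Sy\|^2\le{}&(\beta-\gamma)\big(\|Sx-y\|^2+\|x-Sy\|^2\big)+(1-\beta+2\gamma)\|x-y\|^2\\&+\gamma\big(\|x-Sx\|^2+\|y-Sy\|^2\big).\end{aligned}$$
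We need three known results. The first is due to Takahashi, Yao and Kocourek [14].

**Theorem 2.1.** *Suppose that $\gamma\ne-1$, $S:C\to H$ and $T=\frac1{1+\gamma}S+\frac\gamma{1+\gamma}I$. The mapping $S$ is $(\alpha,\beta,\gamma)$-super hybrid precisely when $T$ is $(\alpha,\beta)$-generalized hybrid.*

In this situation $I-S=(1+\gamma)(I-T)$, so that $F(S)=F(T)$. The second result is the theorem of Kirszbraun [4] and Valentine [15].

**Theorem 2.2.** *A nonexpansive mapping from a subset of a Hilbert space $H_1$ into a Hilbert space $H_2$ has a nonexpansive extension from $H_1$ into $H_2$.*

The third is the basic existence and uniqueness theorem for variational inequalities; see [3].

**Theorem 2.3.** *Let $V\subset\mathbb R^d$ be nonempty, closed and convex. Let $M:V\to\mathbb R^d$ be Lipschitz continuous, and suppose that $\langle Mv-Mv',v-v'\rangle\ge c\|v-v'\|^2$ on $V$ for some $c>0$. Then, for each $\xi\in\mathbb R^d$, exactly one $v\in V$ satisfies $\langle\xi-Mv,v-v'\rangle\ge0$ for all $v'\in V$.*

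The following consequence of Theorem 2.2 will let us construct mappings from finitely many prescribed values.

**Lemma 2.4.** *Let $X$ be a nonempty subset of $H$ and let $T:X\to H$ be $(\alpha,\alpha-1)$-generalized hybrid. Then $T$ extends to an $(\alpha,\alpha-1)$-generalized hybrid mapping of $H$ into itself.*

*Proof.* By Zorn's lemma, it suffices to extend $T$ to one point outside $X$. After a translation, we may take this point to be $0$. Let $\{\delta_x\}$ be the standard basis of $\ell^2(X)$. For $x\in X$, put
$$u_x=x-Tx,\qquad c_x=\alpha u_x-x,\qquad\pi_x=\big(x-\beta u_x,\ \sqrt\beta\,u_x,\ \sqrt\beta\,\|u_x\|\delta_x\big)\in H\oplus H\oplus\ell^2(X).$$
For distinct $x,y\in X$ and any $w\in H$, expansion gives
$$\begin{aligned}\|\pi_x-\pi_y\|^2-\|c_x-c_y\|^2&=K(x,u_x;y,u_y),\\ \|\pi_x\|^2-\|c_x-w\|^2&=K(x,u_x;0,w).\end{aligned}$$
By the first identity and (2.3), the mapping $\pi_x\mapsto c_x$ is nonexpansive. Extend it by Theorem 2.2, and let $w$ be the value of the extension at the origin. The second identity gives $K(x,u_x;0,w)\ge0$ for all $x\in X$. Also $K(0,w;0,w)=2\beta\|w\|^2\ge0$. Hence we may put $T0=-w$. □

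## 3. Convergence rate theorems

Both upper bounds come from one iteration. Let $C\subset H$ be nonempty, closed and convex, let $T:C\to C$ and let $x\in C$. Choose numbers $\tau_0>\tau_1>\dots>\tau_n\ge2$ such that
$$h_k=\tau_{k-1}-\tau_k\le1,\qquad k=1,\dots,n.$$
Starting from $a_0=x$ and $g_0=0$, define for $k=1,\dots,n$
$$\begin{cases}x_k=a_{k-1}-\tau_{k-1}g_{k-1},\\ u_k=x_k-Tx_k,\\ a_k=a_{k-1}-h_kg_{k-1},\\ g_k=g_{k-1}+\dfrac{h_k}{\tau_{k-1}}(u_k-g_{k-1}).\end{cases}\tag{3.1}$$
When every $h_k$ equals $1$, this is the dual Halpern iteration of [17] with horizon $\tau_0$, stopped before the horizon is reached. The sharp constants will come from the choice of the stopping value $\tau_n$, the steps $h_k$ and the output. Put
$$\mu_k=\frac1{\tau_k}-\frac1{\tau_{k-1}},\qquad p_k=\frac{\mu_k}{\mu_1+\dots+\mu_n},\qquad\bar x=\sum_{k=1}^np_kx_k,\qquad\bar u=\sum_{k=1}^np_ku_k,\tag{3.2}$$
and
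$$\varphi_k(y)=2\langle x_k-y,u_k\rangle-\|u_k\|^2,\qquad\Phi=\sum_{k=1}^np_k\varphi_k,\qquad R_k=\sum_{j=1}^k\Big(\frac1{h_j}-1\Big)\|g_j-g_{j-1}\|^2.$$
The function $\Phi$ is affine, and $R_k\ge0$. The first lemma uses only quasi-nonexpansiveness.

**Lemma 3.1.** *Suppose that $T:C\to C$ satisfies (2.4), and let $z\in F(T)$. Then (3.1) is well defined, and $x_k\in C$ and $\|x_k-z\|\le\|x-z\|$ for $k=1,\dots,n$. Moreover, with $\sigma=\tau_n/\tau_0$, every $s\in\mathbb R$ satisfies*
$$(1-\sigma)^2\,\Phi(\bar x-s\bar u)+\tau_nR_n\le2\sigma\langle x-z,g_n\rangle-(\tau_n+1-2s)\|g_n\|^2.\tag{3.3}$$

*Proof.* Put $\lambda_k=h_k/\tau_{k-1}$ and $\eta_k=g_k-g_{k-1}$. From (3.1),
$$a_k=(1-\lambda_k)a_{k-1}+\lambda_kx_k,\qquad g_k=(1-\lambda_k)g_{k-1}+\lambda_ku_k,\tag{3.4}$$
and, for $k<n$,
$$x_{k+1}=x_k-\tau_k\eta_k=x_k+\tau_k\lambda_k(Tx_k-x_k)+\frac{\tau_k\lambda_k}{\tau_{k-1}}(a_{k-1}-x_k).$$
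Since $\tau_{k-1}-1-h_k\tau_k=(1-h_k)(\tau_k-1)\ge0$, we have
$$\tau_k\lambda_k\Big(1+\frac1{\tau_{k-1}}\Big)\le\frac{\tau_{k-1}^2-1}{\tau_{k-1}^2}<1.$$
Thus $x_{k+1}$ is a convex combination of $x_k$, $Tx_k$ and $a_{k-1}$. By induction, all the points $x_k$ and $a_k$ lie in $C$.

Now apply (2.1) to (3.4) and divide by $\tau_k$. We use
$$\frac{1-\lambda_k}{\tau_k}=\frac1{\tau_{k-1}},\qquad\frac{\lambda_k}{\tau_k}=\mu_k,\qquad x_k-a_{k-1}=-\tau_{k-1}g_{k-1},\qquad\lambda_k(u_k-g_{k-1})=\eta_k.$$
For every $y\in H$, this gives
$$\mu_k\langle x_k-y,u_k\rangle=\frac{\langle a_k-y,g_k\rangle}{\tau_k}-\frac{\langle a_{k-1}-y,g_{k-1}\rangle}{\tau_{k-1}}-\langle g_{k-1},\eta_k\rangle\tag{3.5}$$
and
$$\mu_k\|u_k\|^2=\frac{\|g_k\|^2}{\tau_k}-\frac{\|g_{k-1}\|^2}{\tau_{k-1}}+\frac{\|\eta_k\|^2}{h_k}.\tag{3.6}$$
Subtract (3.6) from twice (3.5), substitute $2\langle g_{k-1},\eta_k\rangle=\|g_k\|^2-\|g_{k-1}\|^2-\|\eta_k\|^2$, and sum. We obtain
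$$\tau_k\sum_{j=1}^k\mu_j\varphi_j(y)=2\langle a_k-y,g_k\rangle-(\tau_k+1)\|g_k\|^2-\tau_kR_k.\tag{3.7}$$

By (2.4), $\varphi_j(z)\ge0$ for all $j$. Hence (3.7) gives $2\langle a_k-z,g_k\rangle\ge(\tau_k+1)\|g_k\|^2$, and therefore
$$\|a_k-tg_k-z\|\le\|a_k-z\|,\qquad0\le t\le\tau_k+1.$$
The choices $t=h_{k+1}$ and $t=\tau_k$ show that $\|a_k-z\|$ is nonincreasing and that $\|x_{k+1}-z\|\le\|x-z\|$.

Finally, (3.4) can be written as
$$\frac{a_k}{\tau_k}=\frac{a_{k-1}}{\tau_{k-1}}+\mu_kx_k,\qquad \frac{g_k}{\tau_k}=\frac{g_{k-1}}{\tau_{k-1}}+\mu_ku_k.$$
Since $\tau_n\sum_k\mu_k=1-\sigma$, it follows that $a_n=\sigma x+(1-\sigma)\bar x$ and $g_n=(1-\sigma)\bar u$. Consider the point
$$y=(1-\sigma)(\bar x-s\bar u)+\sigma z=a_n-sg_n-\sigma(x-z).$$
For this $y$ and $k=n$, the identity (3.7) becomes
$$(1-\sigma)\Phi(y)+\tau_nR_n=2\sigma\langle x-z,g_n\rangle-(\tau_n+1-2s)\|g_n\|^2.$$
Because $\Phi$ is affine and $\Phi(z)\ge0$, we have $\Phi(y)\ge(1-\sigma)\Phi(\bar x-s\bar u)$. This proves (3.3). □

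We combine Lemma 3.1 with an average of the hybrid inequality along the iterates, a device familiar from the mean convergence theorems in [1, 5]. Averaging in one variable gives our first theorem.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, let $\alpha\ge1$, and let $T:C\to C$ be an $(\alpha,\alpha-1)$-generalized hybrid mapping with $F(T)\ne\emptyset$. Given $x\in C$ and $n\geq1$, run (3.1) with*
$$\tau_k=2(2\alpha-1)+n-k,$$
*and put $y=P_C(\bar x-\alpha\bar u)$, where $\bar x$ and $\bar u$ are defined by (3.2). Then*
$$\|y-Ty\|\le\frac{2\sqrt{2\alpha-1}}n\,d(x,F(T)).$$

*Proof.* Put $q=\bar x-\alpha\bar u$ and $w=y-Ty$. From (2.3),
$$0\le\sum_{k=1}^np_kK(x_k,u_k;y,w)=\Phi(y)-\|w\|^2+2\langle y-q,w\rangle.$$
As $Ty\in C$, (2.2) gives $\langle y-q,w\rangle\le0$. As $\bar x\in C$, it also gives
$$\Phi(y)-\Phi(q)=2\langle q-y,\bar u\rangle=\frac2\alpha\big(\langle q-y,\bar x-y\rangle-\|q-y\|^2\big)\le0.$$
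Consequently $\|w\|^2\le\Phi(q)$.

Let $z\in F(T)$ and take $s=\alpha$ in (3.3). Since $\tau_n+1-2\alpha=2\alpha-1$,
$$(1-\sigma)^2\|w\|^2\le2\sigma\|x-z\|\|g_n\|-(2\alpha-1)\|g_n\|^2\le\frac{\sigma^2\|x-z\|^2}{2\alpha-1}.$$
Here $\sigma/(1-\sigma)=2(2\alpha-1)/n$, so $\|w\|^2\le4(2\alpha-1)\|x-z\|^2/n^2$. Taking the infimum over $z$ finishes the proof. □

Next we average in both variables and shorten the last steps of the iteration. This replaces $2\alpha-1$ by $\alpha$.

**Theorem 3.3.** *For every $\alpha\ge1$ there are constants $c_\alpha$ and $n_\alpha$ with the following property. Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to C$ be an $(\alpha,\alpha-1)$-generalized hybrid mapping with $F(T)\ne\emptyset$. Given $x\in C$ and $n\ge n_\alpha$, run (3.1) with*
$$\tau_n=2\alpha,\qquad\tau_{k-1}=\tau_k+\min\Big\{1,\frac{\tau_k}{\sqrt n}\Big\}\quad(k=n,\dots,1).$$
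*Then*
$$\min_{1\le k\le n}\|x_k-Tx_k\|\le\frac{2\sqrt\alpha}n\Big(1+c_\alpha\frac{\log n}{\sqrt n}\Big)d(x,F(T)).$$

*Proof.* For all $i$ and $k$,
$$K(x_i,u_i;x_k,u_k)=\varphi_i\big(x_k-\tfrac\alpha2u_k\big)+\varphi_k\big(x_i-\tfrac\alpha2u_i\big).$$
Multiply by $p_ip_k$ and sum. By (2.3), we get $\Phi(\bar x-\frac\alpha2\bar u)\ge0$. Let $z\in F(T)$. Then (3.3) with $s=\alpha/2$ yields
$$2\alpha R_n+\|g_n\|^2\le2\sigma\|x-z\|\|g_n\|-\alpha\|g_n\|^2\le\frac{\sigma^2\|x-z\|^2}\alpha=\frac{4\alpha\|x-z\|^2}{\tau_0^2}.\tag{3.8}$$

The steps $h_k=\min\{1,\tau_k/\sqrt n\}$ are nonincreasing in $k$. Multiplying (3.6) by $1-h_k$ and summing by parts, we find
$$\begin{aligned}\sum_{k=1}^n(1-h_k)\mu_k\|u_k\|^2&=R_n+(1-h_n)\frac{\|g_n\|^2}{\tau_n}-\sum_{k=1}^{n-1}(h_k-h_{k+1})\frac{\|g_k\|^2}{\tau_k}\\&\le R_n+\frac{\|g_n\|^2}{2\alpha}.\end{aligned}$$
Together with (3.8), this shows that
$$W\min_{1\le k\le n}\|u_k\|^2\le\frac{4\alpha\|x-z\|^2}{\tau_0^2},\qquad\text{where }W=2\alpha\sum_{k=1}^n(1-h_k)\mu_k.\tag{3.9}$$

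It remains to estimate $\tau_0$ and $W$. Let $r$ be the number of indices with $h_k<1$. These are the last $r$ indices, and for each of them $\tau_k<\sqrt n$ and $\tau_{k-1}=(1+n^{-1/2})\tau_k$. If $r\geq1$, then $(1+n^{-1/2})^{r-1}<\sqrt n$. Since $\log(1+t)\ge t/2$ on $[0,1]$, we get $r\le1+\sqrt n\log n$. Hence
$$n-\sqrt n\log n\le\tau_0\le n+2\alpha.$$
Moreover,
$$h_k\mu_k\le\frac{\tau_k\mu_k}{\sqrt n}=\frac1{\sqrt n}\Big(1-\frac{\tau_k}{\tau_{k-1}}\Big)\le\frac1{\sqrt n}\log\frac{\tau_{k-1}}{\tau_k},$$
and so
$$W\ge1-\frac{2\alpha}{\tau_0}-\frac{2\alpha\log(n+1)}{\sqrt n}.$$
Thus $\tau_0\sqrt W\ge n\big(1-O(n^{-1/2}\log n)\big)$, where the implied constant depends only on $\alpha$. The assertion now follows from (3.9). □

## 4. Optimality theorems

In this section we show that neither constant can be lowered. We use the resisting oracle technique of Nemirovsky and Yudin [10], in which the values of $T$ are chosen while the method runs.

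Our starting point is the affine nonexpansive example of Park and Ryu [11]. Its residuals can have negative inner products, so it need not satisfy (2.3) when $\alpha>1$. We therefore replace the linear equation for the residual by a variational inequality with a one-sided penalty. The resulting residuals satisfy (2.3) with a uniform margin, which we then spend on making them longer.

Fix positive integers $n$ and $m$, and put
$$N=n+1,\qquad d=N+m,\qquad\ell=d+\frac{\beta d}{2m}+2\beta.\tag{4.1}$$
We denote the standard basis vectors of a Euclidean space by $e_j$. Put $\mathbf 1=(1,\dots,1)\in\mathbb R^d$ and $\xi^*=-\frac\ell2\mathbf 1$. For $0\le k\le N$, let $X_k\subset\mathbb R^d$ be the span of $e_1,\dots,e_k$, with $X_0=\{0\}$.

**Lemma 4.1.** *There is a mapping $v:X_{N-1}\to X_N$ such that, for all $\xi,\xi'\in X_{N-1}$:*

(1) *if $1\le k\le N$ and $\xi\in X_{k-1}$, then $v(\xi)\in X_k$;*

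(2) *$\|v(\xi)\|^2\ge d$;*

(3) *$K(\xi,v(\xi);\xi',v(\xi'))\ge2\beta d$;*

(4) *$K(\xi,v(\xi);\xi^*,0)\ge2\beta d$.*

*Proof.* Define $U:\mathbb R^d\to\mathbb R^d$ by $(Uv)_j=\sum_{i>j}v_i$. Then
$$2\langle Uv,v\rangle=\langle v,\mathbf 1\rangle^2-\|v\|^2.\tag{4.2}$$
For $j=1,\dots,N$, put
$$f_j=\frac{(d-j)e_j-e_{j+1}-\dots-e_d}{\sqrt{(d-j)(d-j+1)}}.$$
The vectors $d^{-1/2}\mathbf 1,f_1,\dots,f_N$ form an orthonormal basis of the space of vectors whose last $m$ coordinates are equal. This space contains $X_N$. Define
$$\Psi v=\sum_{j=1}^N\langle v,f_j\rangle^-f_j,\qquad Mv=-Uv-\beta\Psi v,$$
and
$$V=\{v\in\mathbb R^d:\langle v,\mathbf 1\rangle=d\ \text{ and }\ (Uv)_j\ge0\text{ for all }j\}.$$
For $v,v'\in V$, write $t_j=\langle v,f_j\rangle$ and $s_j=\langle v',f_j\rangle$. By (4.2),
$$\langle Mv-Mv',v-v'\rangle=\frac12\|v-v'\|^2+\beta\sum_{j=1}^N(s_j^--t_j^-)(t_j-s_j),\tag{4.3}$$
and each term of the sum is nonnegative. By Theorem 2.3, for each $\xi$ there is a unique $v=v(\xi)\in V$ with
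$$\langle\xi+Uv+\beta\Psi v,\ v-v'\rangle\ge0,\qquad\forall v'\in V.\tag{4.4}$$

(1) Let $\xi\in X_{k-1}$. The closed convex set $V\cap X_k$ contains $de_1$. Let $v$ be the solution of (4.4) with $V$ replaced by $V\cap X_k$. Then $(Uv)_j=0$ for $j\ge k$, and $\langle v,f_j\rangle=0$ for $j>k$. Also $\langle v,f_k\rangle\ge0$, because $v_k=(Uv)_{k-1}\ge0$ if $k\ge2$, and $v_k=d$ if $k=1$. So $\Psi v$ lies in the span of $f_1,\dots,f_{k-1}$. It follows that the coordinates $k,\dots,d$ of $r=\xi+Uv+\beta\Psi v$ are all equal.

Given $v'\in V$, put
$$v''=(v'_1,\dots,v'_{k-1},\ v'_k+\dots+v'_d,\ 0,\dots,0).$$
Then $v''\in V\cap X_k$ and $\langle r,v'\rangle=\langle r,v''\rangle$. Hence $v$ satisfies (4.4) on all of $V$. By uniqueness, $v(\xi)=v\in X_k$.

(2) This follows from $\langle v(\xi),\mathbf 1\rangle=d$ and the Cauchy–Schwarz inequality.

(3) Put $v=v(\xi)$ and $v'=v(\xi')$. Both belong to $V\cap X_N$ by (1), so $\langle v,v'\rangle=d+\sum_jt_js_j$. Adding the two variational inequalities gives
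$$\langle\xi-\xi',v-v'\rangle\ge\langle Mv-Mv',v-v'\rangle.$$
Using (4.3), we obtain
$$\begin{aligned}K(\xi,v;\xi',v')&=2\langle\xi-\xi',v-v'\rangle-\|v-v'\|^2+2\beta\langle v,v'\rangle\\&\ge2\beta d+2\beta\sum_{j=1}^N\big\{(s_j^--t_j^-)(t_j-s_j)+t_js_j\big\}.\end{aligned}$$
If $t_js_j\ge0$, both terms in the braces are nonnegative. If $t_js_j<0$, their sum is $(\min\{t_j,s_j\})^2$. This proves (3).

(4) Put $v=v(\xi)$ and take $v'=de_d\in V$ in (4.4). Since $\xi_d=(Uv)_d=0$ and $\langle\Psi v,v\rangle=-\|\Psi v\|^2$, (4.2) gives
$$0\le\langle\xi,v\rangle+\frac{d^2-\|v\|^2}2-\beta\big(\|\Psi v\|^2+d\langle\Psi v,e_d\rangle\big).$$
We have
$$\sum_{j=1}^N\langle f_j,e_d\rangle^2=\sum_{j=1}^N\frac1{(d-j)(d-j+1)}\le\frac1m,$$
and therefore
$$\|\Psi v\|^2+d\langle\Psi v,e_d\rangle\ge\|\Psi v\|^2-\frac d{\sqrt m}\|\Psi v\|\ge-\frac{d^2}{4m}.$$
It follows from (4.1) that
$$K(\xi,v;\xi^*,0)=2\langle\xi,v\rangle-\|v\|^2+\ell d\ge-d^2-\frac{\beta d^2}{2m}+\ell d=2\beta d.\qquad\square$$

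For a general method, we share the margin $2\beta d$ equally between the two points of each pair. We do this by adding to each residual a multiple of a subgradient of $\zeta\mapsto\max_j\zeta_j$, the standard function in lower bounds for nonsmooth minimization [10].

**Theorem 4.2.** *Let $H$ be an infinite-dimensional real Hilbert space, let $\alpha\ge1$, and let $n$ and $m$ be positive integers. With $\ell$ as in (4.1),*
$$E_n(\alpha)\ge\frac{2\sqrt\alpha}\ell.$$

*Proof.* Fix a method with $n$ evaluations and take $x=0$. We construct points $x_k$, vectors $u_k$ and orthonormal vectors $b_k,b_k'$ in $H$, successively for $k=1,\dots,N$.

At step $k$, let $x_k$ be the point that the method produces when it is given the values $x_j-u_j$ for $Tx_j$, $j<k$. Choose unit vectors $b_k$ and $b_k'$ orthogonal to each other, to all earlier $b_j$ and $b_j'$, and to $x_1,\dots,x_k$. Put
$$\xi^k=\sum_{j<k}\langle x_k,b_j\rangle e_j\in\mathbb R^d,\qquad\zeta^k=\sum_{j<k}\langle x_k,b_j'\rangle e_j\in\mathbb R^N.$$
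Let $j(k)$ be the least index at which $\zeta^k$ has its largest coordinate. The coordinates $k,\dots,N$ of $\zeta^k$ vanish, so $j(k)\le k$ and $\zeta^k_{j(k)}\ge0$. Define
$$v^k=v(\xi^k),\qquad w^k=\sqrt{\beta d}\;e_{j(k)},\qquad u_k=\sum_{j\le k}\big(v_j^kb_j+w_j^kb_j'\big).\tag{4.5}$$
By Lemma 4.1(1), the last sum contains all the nonzero coordinates of $v^k$.

After step $N$, choose orthonormal vectors $b_{N+1},\dots,b_d$ orthogonal to all the vectors constructed so far, and put $z=\sum_{j=1}^d\xi_j^*b_j$. By construction, $\xi_j^k=\langle x_k,b_j\rangle$ and $\zeta_j^k=\langle x_k,b_j'\rangle$ for every $j$, including $j\ge k$. Therefore
$$\begin{aligned}K(x_i,u_i;x_k,u_k)&=K(\xi^i,v^i;\xi^k,v^k)+K(\zeta^i,w^i;\zeta^k,w^k),\\K(x_k,u_k;z,0)&=K(\xi^k,v^k;\xi^*,0)+K(\zeta^k,w^k;0,0).\end{aligned}\tag{4.6}$$
For the same reason,
$$x_i=x_k\ \Longrightarrow\ u_i=u_k.\tag{4.7}$$
The choice of $j(k)$ gives
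$$\langle\zeta^i-\zeta^k,w^i-w^k\rangle\ge0,\qquad\langle w^i,w^k\rangle\ge0,\qquad\langle\zeta^k,w^k\rangle\ge0.$$
Since $\|w^k\|^2=\beta d$, we conclude that
$$K(\zeta^i,w^i;\zeta^k,w^k)\ge-2\beta d,\qquad K(\zeta^k,w^k;0,0)\ge-2\beta d.\tag{4.8}$$
By Lemma 4.1(3) and (4), both expressions in (4.6) are nonnegative. As $u_k\ne0$, the second of them also shows that $z\ne x_k$.

In view of (4.7), we may define $Tx_k=x_k-u_k$ and $Tz=z$. This mapping satisfies (2.3) on $\{x_1,\dots,x_N,z\}$, and Lemma 2.4 extends it to a member $T$ of $\mathcal G_\alpha$. When applied to $T$, the method produces exactly the points $x_1,\dots,x_N$. By Lemma 4.1(2),
$$\|x_N-Tx_N\|^2\ge d+\|w^N\|^2,\qquad d(0,F(T))\le\|z\|=\frac{\ell\sqrt d}2.\tag{4.9}$$
Since $d+\|w^N\|^2=\alpha d$, the theorem follows. □

A linear method fixes in advance which of its points it will return. We can therefore spend almost the whole margin on that point.

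**Theorem 4.3.** *Let $H$ be an infinite-dimensional real Hilbert space, let $\alpha\ge1$, and let $n$ and $m$ be positive integers. With $\ell$ as in (4.1),*
$$E_n^{\rm lin}(\alpha)\ge\frac{2\sqrt{2\alpha-1}}\ell.$$

*Proof.* For $\alpha=1$ this follows from Theorem 4.2, so assume that $\beta>0$. Fix a linear method (1.2), and extend its rows $(c_{kj})_j$ by zeros to a common length.

We first remove repeated rows. Suppose that rows $i<k$ are equal, so that $x_i=x_k$ for every $T$. If $k\le n$, we add column $k$ to column $i$ and omit step $k$. If $k=n+1$, we stop at $x_i$. In both cases we obtain a linear method with the same output and fewer evaluations. We may thus assume that the method produces $x_1,\dots,x_r$, where $r\le N$, that it returns $x_r$, and that its rows are pairwise distinct.

Take $s>0$ with $s^2<2\beta d$, and let $\delta>0$. Carry out the first $r$ steps of the construction in the proof of Theorem 4.2, but use
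$$w^k=\delta e_k\quad(k<r),\qquad w^r=se_r$$
in (4.5). Choose the remaining vectors $b_j$ and $b_j'$ at the end, orthogonal to all that precede them. Then (4.6) still holds.

The vectors $u_1,\dots,u_{r-1}$ are linearly independent, because $w^1,\dots,w^{r-1}$ are. Since the rows are distinct, the points $x_1,\dots,x_r$ are distinct. So (4.7) holds.

By (1.2), $\zeta^k=-\delta\sum_{j<k}c_{kj}e_j$. In particular, every $\zeta^k$ is orthogonal to $e_r$. For $i<k$ we therefore have
$$K(\zeta^i,w^i;\zeta^k,w^k)=\begin{cases}O(\delta^2),&k<r,\\-s^2+O(\delta^2),&k=r,\end{cases}$$
with constants depending only on the coefficients $c_{kj}$. For $i=k$ this expression is nonnegative. Finally, $K(\zeta^k,w^k;0,0)$ equals $-\delta^2$ or $-s^2$. Thus (4.8) holds when $\delta$ is small enough.

As in (4.9), we obtain $T\in\mathcal G_\alpha$ with
$$\|x_r-Tx_r\|^2\ge d+s^2,\qquad d(0,F(T))\le\frac{\ell\sqrt d}2.$$
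Letting $s^2\uparrow2\beta d$ and using $1+2\beta=2\alpha-1$, we get the result. □

We can now answer the question of Section 1.

**Theorem 4.4.** *Let $H$ be an infinite-dimensional real Hilbert space and let $\alpha\ge1$. Then, as $n\to\infty$,*
$$E_n(\alpha)=\frac{2\sqrt\alpha}n\Big(1+O\Big(\frac{\log n}{\sqrt n}\Big)\Big),\qquad E_n^{\rm lin}(\alpha)=\frac{2\sqrt{2\alpha-1}}n\Big(1+O\Big(\frac1{\sqrt n}\Big)\Big),$$
*where the implied constants depend only on $\alpha$. In particular, if $\alpha>1$, then $E_n(\alpha)<E_n^{\rm lin}(\alpha)$ for all sufficiently large $n$.*

*Proof.* With $m=\lceil\sqrt n\,\rceil$ we have $\ell=n+O(\sqrt n)$, so Theorems 4.2 and 4.3 give the lower bounds. For the upper bounds, take $C=H$ in Section 3. The method of Theorem 3.2, with output $y$, uses $n$ evaluations and has the form (1.2). The method of Theorem 3.3 also uses $n$ evaluations. These determine the residuals of $x_1,\dots,x_n$, so the method can return a point with the smallest residual. □

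**Remark 4.5.** Theorem 4.4 concerns deterministic methods that know $n$ and $\alpha$ in advance. It does not give the exact values of $E_n(\alpha)$ and $E_n^{\rm lin}(\alpha)$ for a fixed $n$. We make no claim about optimal rates for the class (1.1) when $\alpha-\beta\ne1$.

## 5. Applications

We first transfer Theorem 4.4 to super hybrid mappings. Define $E_n(\alpha,\gamma)$ and $E_n^{\rm lin}(\alpha,\gamma)$ as in Section 1, with $\mathcal G_\alpha$ replaced by the set of $(\alpha,\alpha-1,\gamma)$-super hybrid mappings $S:H\to H$ that have a fixed point.

**Theorem 5.1.** *Let $H$ be an infinite-dimensional real Hilbert space, let $\alpha\ge1$ and let $\gamma\ne-1$. Then*
$$\lim_{n\to\infty}nE_n(\alpha,\gamma)=2|1+\gamma|\sqrt\alpha,\qquad\lim_{n\to\infty}nE_n^{\rm lin}(\alpha,\gamma)=2|1+\gamma|\sqrt{2\alpha-1}.$$

*Proof.* By Theorem 2.1, the relation $I-S=(1+\gamma)(I-T)$ is a bijection between this class and $\mathcal G_\alpha$. It preserves fixed points and multiplies the norms of residuals by $|1+\gamma|$. An evaluation of either mapping gives the value of the other at the same point, and linear methods correspond to linear methods. So the assertion follows from Theorem 4.4. □

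The choices $\alpha=2$ and $\alpha=\frac32$ in Theorem 4.4 give the constants for the two best known classes.

**Theorem 5.2.** *Let $H$ be an infinite-dimensional real Hilbert space. For nonspreading mappings of $H$ into itself with a fixed point,*
$$\lim_{n\to\infty}nE_n(2)=2\sqrt2,\qquad\lim_{n\to\infty}nE_n^{\rm lin}(2)=2\sqrt3.$$
*For hybrid mappings of $H$ into itself with a fixed point,*
$$\lim_{n\to\infty}nE_n(\tfrac32)=\sqrt6,\qquad\lim_{n\to\infty}nE_n^{\rm lin}(\tfrac32)=2\sqrt2.$$

Finally, we return to the problem of Kuo and Takahashi. Let $C\subset H$ be nonempty, closed and convex. Suppose that $A:C\to H$ is $a$-inverse strongly monotone for some $a>0$, that is,
$$\langle x-y,Ax-Ay\rangle\ge a\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$
Let $B$ be maximal monotone with domain contained in $C$, and let $0<\lambda<2a$. Let $S:C\to H$ be super hybrid with $\gamma\ne-1$, let $T$ be as in Theorem 2.1, and assume that $Z=F(S)\cap(A+B)^{-1}0$ is nonempty. Starting from $q_1=x\in C$, put
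$$\begin{cases}r_n=T(I+\lambda B)^{-1}(q_n-\lambda Aq_n),\\D_n=\{z\in C:\|r_n-z\|\le\|q_n-z\|,\ \langle q_n-z,x-q_n\rangle\ge0\},\\q_{n+1}=P_{D_n}x.\end{cases}\tag{5.1}$$
By [7, Theorem 3.1], $\{q_n\}$ converges strongly to $P_Zx$. For self-mappings, $n$ further evaluations of $S$ keep this limit and supply a rate for the residual of $S$.

**Theorem 5.3.** *In the setting of (5.1), suppose that $S$ maps $C$ into itself and is $(\alpha,\alpha-1,\gamma)$-super hybrid, where $\alpha\ge1$ and $\gamma\ge0$. For each $n$, run the iteration of Theorem 3.3 for $T$ with $n$ steps and starting point $q_n$. Let $y_n$ be an iterate with the smallest residual. Then $\{y_n\}$ converges strongly to $P_Zx$, and*
$$\lim_{n\to\infty}n\|y_n-Sy_n\|=0.$$

*Proof.* Since $\gamma\ge0$, the mapping $T$ sends $C$ into itself. Put $z_0=P_Zx$, which belongs to $F(T)$. Lemma 3.1 gives $\|y_n-z_0\|\le\|q_n-z_0\|\to0$. For $n\ge n_\alpha$, Theorems 2.1 and 3.3 give
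$$n\|y_n-Sy_n\|\le2(1+\gamma)\sqrt\alpha\Big(1+c_\alpha\frac{\log n}{\sqrt n}\Big)\|q_n-z_0\|,$$
and the right side tends to $0$. □

This is consistent with Theorem 5.1, because the mappings constructed in Section 4 depend on $n$.

## References

[1] K. Aoyama, S. Iemoto, F. Kohsaka, W. Takahashi, *Fixed point and ergodic theorems for $\lambda$-hybrid mappings in Hilbert spaces*, J. Nonlinear Convex Anal., **11**(2010), 335–343.

[2] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., **190**(2021), 57–87.

[3] D. Kinderlehrer, G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[4] M.D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., **22**(1934), 77–108.

[5] P. Kocourek, W. Takahashi, J.-C. Yao, *Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces*, Taiwanese J. Math., **14**(2010), 2497–2511.

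[6] F. Kohsaka, W. Takahashi, *Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces*, Arch. Math., **91**(2008), 166–177.

[7] D. Kuo, W. Takahashi, *Strong convergence theorems by hybrid methods for maximal monotone operators and generalized hybrid mappings*, Fixed Point Theory, **16**(2015), 107–126.

[8] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15**(2021), 405–418.

[9] M. Marques Alves, R.D.C. Monteiro, B.F. Svaiter, *Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds*, SIAM J. Optim., **26**(2016), 2730–2743.

[10] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] J. Park, E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th International Conference on Machine Learning, PMLR **162**, 2022.

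[12] S. Sabach, S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27**(2017), 640–660.

[13] W. Takahashi, *Fixed point theorems for new nonlinear mappings in a Hilbert space*, J. Nonlinear Convex Anal., **11**(2010), 79–88.

[14] W. Takahashi, J.-C. Yao, P. Kocourek, *Weak and strong convergence theorems for generalized hybrid nonself-mappings in Hilbert spaces*, J. Nonlinear Convex Anal., **11**(2010), 567–586.

[15] F.A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math., **67**(1945), 83–93.

[16] T. Yoon, B. Grimmer, *A theory of composition and duality of extremal optimal fixed-point algorithms*, arXiv:2605.02231, 2026.

[17] T. Yoon, J. Kim, J.J. Suh, E.K. Ryu, *Optimal acceleration for minimax and fixed-point problems is not unique*, arXiv:2404.13228, 2024.
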